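# How Many Random Seeds Are Needed to Identify All Optima of a Nonconvex Stochastic Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistart methods rely on every local minimum having a domain of attraction. For stochastic gradient descent (SGD) with Gaussian noise, the domains assumed in the stochastic multistart theory of Jaiswal and Larson are empty. We show that domains reappear when all runs share one random seed: on a periodic search domain, almost every seed gives every local minimum a nonempty open domain of attraction. We then determine how small these domains can be. With steps $ck^{-\alpha}$ and Gaussian noise, the probability that $r$ runs miss a given minimum is $\exp(-\Theta((\log r)^{\alpha/(1-\alpha)}))$, unless all minima are related by translation symmetries. Outside this symmetric case, a finite expected number of runs requires one seed when $\alpha>1/2$, finitely many when $\alpha=1/2$, and $\Theta((\log r)^{(1-2\alpha)/(1-\alpha)})$ among the first $r$ runs when $\alpha<1/2$.

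## 1 Introduction

We study the search for every local minimum of

$$
\operatorname*{minimize}_{x\in\mathcal D}\ f(x):=\mathbb E_\xi[F(x,\xi)], \tag{SO}
$$

where $\mathcal D$ is compact and only noisy estimates of $\nabla f$ are available.

For deterministic objectives, a multistart method succeeds because each minimum attracts a set of starting points of positive volume. Jaiswal and Larson [9] carry this reasoning over to (SO) in their algorithm MANSO. They define the domain of attraction of $x^*$ as the set of points from which the local method converges to $x^*$ in probability, and they assume that it has positive volume. They note that their conditions on the local method are restrictive. Indeed, for SGD with Gaussian noise these sets are empty as soon as $f$ has two minima (Proposition 1).

One may try to recover the domains by letting all runs read the same sequence of samples, which we call a *seed*. The whole search then needs only the data of one run. Duplicate runs also come together exponentially sooner, which is the event that MANSO uses to terminate them. The danger is that common noise pulls trajectories together. An unlucky seed might leave a minimum with no domain at all, and no number of restarts would repair this. We therefore ask how many seeds a multistart method needs.

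We answer this question for SGD with steps $ck^{-\alpha}$ on a torus of any dimension. Under general noise assumptions, one seed identifies all local minima almost surely. A change of variables extends this to boxes. The expected number of runs behaves differently. Suppose that the noise is Gaussian, the stationary points are nondegenerate, and the minima are not all related by translation symmetries. Then the answer is as follows.

| Step exponent | Seeds needed among the first $r$ runs for a finite expected number of runs |
|---|---|
| $1/2<\alpha<1$ | one |
| $\alpha=1/2$ | finitely many, depending on the batch size |
| $0<\alpha<1/2$ | $\Theta\big((\log r)^{(1-2\alpha)/(1-\alpha)}\big)$ |

The lower bounds apply to each minimum separately, including the global one. The same threshold occurs for finite sums under a reachability condition.

The threshold comes from a competition between two exponents. After $k$ steps, all but a fraction $\exp(-\Theta(k^{1-\alpha}))$ of the starting points have gathered near the minima. A burst of noise of probability $\exp(-\Theta(k^\alpha))$ can then empty one well without refilling it. The resulting waiting time outweighs the rarity of the burst when $1-\alpha>\alpha$.

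**Related Work.** Deterministic multistart theory is developed in [13, 10]. Sharing samples is the classical technique of common random numbers [8]. Most results on the limit of SGD average over the noise. These include convergence to an attractor with positive probability [2], lock-in estimates [3], convergence to minimizers [11], and guarantees for independent restarts [4]. Positive probability of reaching a minimum does not exclude losing it entirely for a positive fraction of seeds.

Two lines of work fix the noise, as we do. Flandoli, Gess, and Scheutzow [5] give conditions under which common noise of constant intensity synchronizes a gradient system, so that the starting point is forgotten. Qiu et al. [12] prove saddle avoidance by an argument along a fixed seed path. To our knowledge, no earlier work shows that every minimum keeps a domain for the same seed, or determines the lower tail of its volume.

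Our tools have familiar sources. Lemmas 1–3 are the ODE method [2, 3], stated uniformly in the starting point. The energy of a burst is the Freidlin–Wentzell action [6], which was developed for constant-step SGD in [1]. We also use the cone argument of hyperbolic dynamics and a standard argument on proximal actions [7].

Sections 2 and 3 give the notation and assumptions, and Section 4 states the algorithm. Section 5 contains the results. Section 6 gives examples, including one with an exact critical batch size, and Section 7 concludes.

## 2 Notations and Definitions

Let $\mathcal D=\mathbb R^d/2\pi\mathbb Z^d$, with uniform probability measure $m$ and closed balls $\mathcal B(y;\rho)$. We identify functions on $\mathcal D$ with periodic functions on $\mathbb R^d$. As in [9], $X^*$ is the set of local minima of $f$, and $Y^*$ is the set of its other stationary points. The positive constants $b$ and $C$ may change from line to line.

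Fix $c>0$ and $\alpha\in(0,1)$, and put

$$
\gamma_k=ck^{-\alpha},\qquad t_k=\sum_{i\le k}\gamma_i,\qquad \beta=\frac{\alpha}{1-\alpha}.
$$

The *duration* of an index interval $[i,j]$ is $t_j-t_i$. We have

$$
t_k\sim \frac{c\,k^{1-\alpha}}{1-\alpha},\qquad \frac1{\gamma_k}\sim\frac{(1-\alpha)^\beta}{c^{1+\beta}}\,t_k^\beta. \tag{1}
$$

A *seed* is an i.i.d. sequence $\xi_1,\xi_2,\dots$, where $\xi_k$ is the whole batch used in step $k$. Given a gradient estimate $G(x,\xi)$, define

$$
\Psi_k(x)=x-\gamma_kG(x,\xi_k),\qquad \Phi_{k,j}=\Psi_j\circ\cdots\circ\Psi_{k+1}.
$$

The run started at $a$ is $\mathbf X_k^a=\Phi_{0,k}(a)$. We write $\mathbf F_k$ for the $\sigma$-algebra generated by $\xi_1,\dots,\xi_k$.

**Definition 1 (Domain of attraction for a seed).** For $x^*\in X^*$, let

$$
\mathcal L_{x^*}=\{a\in\mathcal D:\mathbf X_k^a\to x^*\},\qquad V_{x^*}=m(\mathcal L_{x^*}).
$$

Both depend on the seed.

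A *control* is a bounded measurable function $u:[0,\infty)\to\mathbb R^d$ that eventually vanishes. Its *energy* is $\mathcal E(u)=\frac14\int\|u\|^2$. Let $\phi_t^u$ be the solution map of $\dot x=-\nabla f(x)+u(t)$, and let $\phi_t=\phi_t^0$ be the gradient flow. The *basin* $\mathcal A_{x^*}$ consists of the points $x$ with $\phi_t(x)\to x^*$.

**Definition 2 (Depth and vacating energy).** The depth of $x^*$ is

$$
\Delta(x^*)=\min_{\partial\mathcal A_{x^*}}f-f(x^*).
$$

A control $u$ *vacates* $x^*$ if, for every $y\in X^*$, the path $\phi_t^u(y)$ converges to a local minimum other than $x^*$. Let $J(x^*)$ be the infimum of the energies of such controls.

We also use the following notation.

- A *period* is a vector $z$ with $f(\cdot+z)=f$. We call $f$ *symmetric* if any two of its local minima differ by a period. In particular, $f$ is not symmetric if two minima have different values.
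- $\lambda=\min_{y\in Y^*}|\lambda_{\min}(\nabla^2f(y))|$ and $\Lambda=\max_{y\in Y^*}(-\operatorname{tr}\nabla^2f(y))$.
- With $\zeta_l(x)=G(x,\xi_l)-\nabla f(x)$, let
$$
W_k=\gamma_{k+1}+\sup\Big\{\Big\|\sum_{l=i+1}^j\gamma_l\zeta_l(x)\Big\|:\ x\in\mathcal D,\ j\ge i\ge k,\ t_j-t_i\le1\Big\}.
$$
This quantity is nonincreasing in $k$ and independent of $\mathbf F_k$.

## 3 Assumptions

The existence of domains requires only the first two assumptions.

**Assumption 1.** The function $f$ is twice continuously differentiable and has finitely many stationary points.

Each local minimum is then strict and asymptotically stable for $\phi_t$. Its basin is open, and convergence is uniform on compact subsets of the basin.

**Assumption 2.** Every $G(\cdot,\xi)$ is periodic and $L$-Lipschitz, and $\mathbb E\,G(x,\xi)=\nabla f(x)$. In addition, one of the following holds.

1. $\sup_x\mathbb E\|\zeta_1(x)\|^2<\infty$ and $\alpha>1/2$.
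2. For some $s>0$, $\mathbb E\exp\langle v,\zeta_1(x)\rangle\le\exp(s^2\|v\|^2/2)$ for all $x$ and $v$.

Assumption 2 allows the noise to vanish. To show that domains can be small, we use two specific noise models.

**Assumption 3 (Gaussian noise).** The function $f$ is $C^2$ with nondegenerate stationary points. Moreover, $G(x,\xi)=\nabla f(x)+\xi$, where $\xi\sim\mathcal N(0,s^2I)$ and $s^2=\sigma^2/n>0$. Here $n$ is the batch size.

**Assumption 4 (Finite sum).** The function $f$ has nondegenerate stationary points and is the average of finitely many $F_i\in C^2(\mathcal D)$ with $\|\nabla^2F_i\|\le L<1/c$. Moreover, $G(x,\xi)=\nabla F_\xi(x)$ for a uniform index $\xi$.

Either model implies Assumption 1, Assumption 2 with its second alternative, and $0<\lambda\le\Lambda$. Under Assumption 3, the conditional law of $\mathbf X_k^a$ is a wrapped Gaussian. Thus

$$
\text{given }\mathbf F_{k-1},\quad \mathbf X_k^a\text{ has a positive density bounded by }C\gamma_k^{-d}. \tag{2}
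$$

## 4 Statement of the Algorithm

To isolate the effect of the seeds, we start a run from every sampled point.

> **Algorithm 1: Multistart with shared seeds**
>
> **Input:** a deterministic assignment $\ell(1),\ell(2),\dots$ of seed labels to runs. Different labels denote independent seeds.
>
> For $r=1,2,\dots$:
> 1. Draw $a_r$ uniformly from $\mathcal D$, independently of everything else.
> 2. Start SGD at $a_r$, reading seed $\ell(r)$ from its beginning.
> 3. Advance every run by one step.

Let $q(r)$ be the number of distinct seeds among the first $r$ runs. Let $N_{x^*}$ be the index of the first run that converges to $x^*$, and put $N=\max_{x^*}N_{x^*}$. The first $N$ runs $\omega$-identify all minima, in the sense of [9], for every $\omega>0$.

With one seed, $P(N_{x^*}>r)$ equals $P_1(r):=\mathbb E(1-V_{x^*})^r$. For $r\ge2$ and $0<\epsilon<1$, it follows that

$$
\tfrac14P(V_{x^*}\le1/r)\ \le\ P_1(r)\ \le\ P(V_{x^*}\le r^{\epsilon-1})+e^{-r^\epsilon}. \tag{3}
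$$

For a general assignment, if seed $\ell$ serves $r_\ell$ of the first $r$ runs, then

$$
P(N_{x^*}>r)=\prod_\ell P_1(r_\ell). \tag{4}
$$

## 5 Asymptotic Analysis

We prove the theorems here and the lemmas in the appendix. The first three lemmas hold under Assumptions 1 and 2. They show that, after a random time, all runs follow the gradient flow.

**Lemma 1.** Almost surely, $W_k\to0$. Under Assumption 2.2, for each $\delta>0$ there are $b,C>0$ such that $P(W_k>\delta)\le Ce^{-bk^\alpha}$.

**Lemma 2.** Given a control $u$ and $T,\epsilon>0$, there is $\delta>0$ with the following property. If $W_k\le\delta$, then every sequence satisfying

$$
x_i=\Psi_i(x_{i-1})+\int_{t_{i-1}-t_k}^{t_i-t_k}u(t)\,dt\qquad(i>k)
$$

obeys $\|x_j-\phi^u_{t_j-t_k}(x_k)\|\le\epsilon$ whenever $0\le t_j-t_k\le T$.

**Lemma 3.** For each compact $\mathcal K\subset\mathcal A_{x^*}$ there is $\delta>0$ such that, if $W_k\le\delta$ and $W_j\to0$, then $\Phi_{k,j}(x)\to x^*$ for all $x\in\mathcal K$.

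Before that random time, the noise may move the runs arbitrarily. It still cannot remove a domain, because every step is onto.

**Theorem 1.** Under Assumptions 1 and 2, for almost every seed the sets $\mathcal L_{x^*}$, $x^*\in X^*$, are nonempty, open, and disjoint. Hence, with one seed, $N<\infty$ almost surely. Under Assumption 2.2,

$$
P(N>r)\le C\exp\big(-b(\log r)^\beta\big).
$$

*Proof.* Disjointness is clear. Choose $\mathcal B=\mathcal B(x^*;\rho)\subset\mathcal A_{x^*}$, and take $\delta$ from Lemma 3 for this ball. Fix a seed with $W_k\to0$, and let $\tau=\min\{k:W_k\le\delta\}$. Then

$$
\mathcal L_{x^*}=\bigcup_{k\ge\tau}\Phi_{0,k}^{-1}(\operatorname{int}\mathcal B),
$$

which is open.

For any $y\in\mathbb R^d$, the map $x\mapsto y+\gamma_kG(x,\xi_k)$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point, and this point solves $\Psi_k(x)=y$. Thus every $\Phi_{0,k}$ is onto. Choose $a$ with $\Phi_{0,\tau}(a)=x^*$. Since $\Phi_{0,\tau}$ is $e^{Lt_\tau}$-Lipschitz,

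$$
\mathcal B(a;\rho e^{-Lt_\tau})\subset\mathcal L_{x^*},\qquad V_{x^*}\ge b\,e^{-dLt_\tau}>0.
$$

Independent uniform starting points therefore hit every domain almost surely.

Under Assumption 2.2, Lemma 1 and (1) give $P(\tau>k)\le C\exp(-bt_k^\beta)$. Hence $P(V_{x^*}\le r^{-1/2})\le C\exp(-b(\log r)^\beta)$. Apply (3) with $\epsilon=1/2$ and sum over $X^*$. ∎

We next show that the exponent $\beta$ is exact and bound the constant. Lemmas 4 and 5 control the chance of leaving a well and the expansion of volume.

**Lemma 4.** Under Assumption 3, for each $0<h<\Delta(x^*)$ there is $\rho>0$ such that, for large $k$,

$$
\sup_{x\in\mathcal B(x^*;\rho)}P\big(\Phi_{k,j}(x)\not\to x^*\text{ as }j\to\infty\big)\le e^{-2h/(s^2\gamma_k)}.
$$

**Lemma 5.** Under Assumption 3, fix $\epsilon>0$. Let $D_k$ be the absolute Jacobian determinant of $\Phi_{0,k}$, and put

$$
Z_k=\int_{\mathcal D}D_k\,\mathbf 1\{D_k>e^{(\Lambda+\epsilon)t_k}\}\,dm.
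$$

Then $\mathbb E Z_k\le\exp(-bt_k^{1+\beta})$ for large $k$.

Lemmas 6 and 7 work in the opposite direction. Few runs lag behind, and a single burst can keep all the others away from a chosen minimum.

**Lemma 6.** Fix $\rho>0$, and let $\mathcal U_k=\{a:\operatorname{dist}(\mathbf X_k^a,X^*)>\rho\}$.

1. Under Assumption 3, $P\big(m(\mathcal U_k)\le e^{-(\lambda-\epsilon)t_k}\big)\to1$ for every $\epsilon\in(0,\lambda)$.
2. Under Assumption 4, $P\big(m(\mathcal U_k)\le e^{-bt_k}\big)\to1$ for some $b>0$.

**Lemma 7.** Under Assumption 1, the following hold for every $x^*\in X^*$.

1. $0<\Delta(x^*)\le J(x^*)$.
2. If $f$ is not symmetric, then $J(x^*)<\infty$.
3. Suppose that every other minimum has strictly greater depth, and that some minimizer of $f$ on $\partial\mathcal A_{x^*}$ lies in the closure of another basin. Then $J(x^*)=\Delta(x^*)$.

**Theorem 2.** Suppose that Assumption 3 holds and that all runs use one seed. If $f$ is symmetric, then almost surely $V_{x^*}=1/|X^*|$ for every $x^*$. Otherwise, for every $x^*\in X^*$,

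$$
K\frac{\Delta(x^*)}{\Lambda^\beta}
\le\liminf_{r\to\infty}\frac{-\log P(N_{x^*}>r)}{(\log r)^\beta}
\le\limsup_{r\to\infty}\frac{-\log P(N_{x^*}>r)}{(\log r)^\beta}
\le K\frac{J(x^*)}{\lambda^\beta}, \tag{5}
$$

where $K=2n(1-\alpha)^\beta/(\sigma^2c^{1+\beta})$. Both outer constants are positive and finite.

*Proof.* The maps $\Psi_k$ commute with translation by a period. If $f$ is symmetric, the domains are therefore translates of one another. By Lemmas 1, 3, and 6, their union almost surely has full measure. This proves the first claim.

Now suppose that $f$ is not symmetric. Lemma 7 gives the last claim. By (1), we have $2/(s^2\gamma_k)\sim Kt_k^\beta$.

*The left inequality.* Fix $0<h<\Delta(x^*)$ and $\epsilon\in(0,1)$. Let $\mathcal B$ be the ball of Lemma 4, and put

$$
\mathcal B_k=\{x\in\mathcal B:\Phi_{k,j}(x)\to x^*\}.
$$

Since $\Phi_{0,k}$ is onto, $\mathcal B_k\subset\Phi_{0,k}(\mathcal L_{x^*})$. The area formula, which does not require injectivity, gives

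$$
m(\mathcal B_k)\le\int_{\mathcal L_{x^*}}D_k\,dm\le e^{(\Lambda+\epsilon)t_k}V_{x^*}+Z_k.
$$

Apply Markov's inequality to $m(\mathcal B\setminus\mathcal B_k)+Z_k$. By Fubini's theorem and Lemmas 4 and 5,

$$
P\Big(V_{x^*}\le\tfrac12m(\mathcal B)e^{-(\Lambda+\epsilon)t_k}\Big)\le Ce^{-2h/(s^2\gamma_k)}.
$$

Take the largest $k$ for which this threshold is at least $r^{\epsilon-1}$. Then $t_k\sim(1-\epsilon)\log r/(\Lambda+\epsilon)$. Use (3), and let $\epsilon\downarrow0$ and $h\uparrow\Delta(x^*)$.

*The right inequality.* Let $u$ vacate $x^*$ and vanish after time $T$. By continuity, there are $\rho,\epsilon_0>0$ and a compact set $\mathcal K\subset\bigcup_{y\ne x^*}\mathcal A_y$ such that

$$
\mathcal B(\phi_t^u(x);\epsilon_0)\subset\mathcal K
\quad\text{whenever }\operatorname{dist}(x,X^*)\le\rho\text{ and }T\le t\le T+1.
$$

For $i>k$, put

$$
u_i=\frac1{\gamma_i}\int_{t_{i-1}-t_k}^{t_i-t_k}u(t)\,dt,\qquad \xi_i'=\xi_i+u_i.
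$$

Then $\Psi_i(x)=x-\gamma_i(\nabla f(x)+\xi_i')+\gamma_iu_i$. Define $W_i'$ from $\xi'$ as $W_i$ is defined from $\xi$, and let

$$
E_k=\{W_k'\le\delta,\ W_i'\to0\}.
$$

Let $j$ be the first index with $t_j-t_k\ge T$, and take $\delta$ small, independently of $k$. On $E_k$, Lemma 2 applied to $\xi'$ shows that $\Phi_{k,j}$ maps the $\rho$-neighborhood of $X^*$ into $\mathcal K$. After step $j$ the two seeds agree. By Lemma 3, all these points then converge to minima other than $x^*$. Thus

$$
\mathcal L_{x^*}\subset\mathcal U_k\quad\text{on }E_k. \tag{6}
$$

Let $\tilde P$ be the law under which the $\xi_i'$, $i>k$, are i.i.d. $\mathcal N(0,s^2I)$. Lemma 1 gives $\tilde P(E_k)\to1$. By Cauchy–Schwarz and $\gamma_j\sim\gamma_k$,

$$
\operatorname{KL}(\tilde P\,\|\,P)=\sum_i\frac{\|u_i\|^2}{2s^2}\le(1+o(1))\frac{2\mathcal E(u)}{s^2\gamma_k}.
$$

The data-processing inequality gives $-\tilde P(E_k)\log P(E_k)\le\operatorname{KL}(\tilde P\,\|\,P)+\log2$. Moreover, $E_k$ is independent of $\mathbf F_k$, which determines $\mathcal U_k$. Hence (6) and Lemma 6 imply

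$$
P\big(V_{x^*}\le e^{-(\lambda-\epsilon)t_k}\big)\ge\exp\big(-(1+o(1))K\mathcal E(u)t_k^\beta\big).
$$

Take the least $k$ with $(\lambda-\epsilon)t_k\ge\log r$, and use (3). Finally, let $\epsilon\downarrow0$ and $\mathcal E(u)\downarrow J(x^*)$. ∎

We can now count the seeds. Note that $1-\beta=(1-2\alpha)/(1-\alpha)$.

**Theorem 3.** Suppose that Assumption 3 holds and that $f$ is not symmetric. Let $x^*$ be any local minimum.

1. If $\alpha>1/2$, then with one seed all moments of $N$ are finite.
2. If $\alpha=1/2$ and $q$ seeds are used cyclically, then $\mathbb E N_{x^*}$ is finite when $qn>\sigma^2c^2\Lambda/\Delta(x^*)$. It is infinite when $qn<\sigma^2c^2\lambda/J(x^*)$.
3. If $\alpha<1/2$, there is $b>0$ such that every assignment with $\mathbb E N_{x^*}<\infty$ satisfies $q(r)\ge b(\log r)^{1-\beta}$ for all large $r$. Some assignment with $q(r)=O((\log r)^{1-\beta})$ has $\mathbb E N<\infty$.

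*Proof.* Part 1 follows from Theorem 1, because $\beta>1$.

In part 2, we have $\beta=1$ and $K=n/(\sigma^2c^2)$. By (4) and (5),

$$
r^{-qKJ(x^*)/\lambda-o(1)}\le P(N_{x^*}>r)\le r^{-qK\Delta(x^*)/\Lambda+o(1)}.
$$

Summing over $r$ proves the claim.

For part 3, equations (4) and (5) give

$$
P(N_{x^*}>r)\ge P_1(r)^{q(r)}\ge\exp\big(-Cq(r)(\log r)^\beta\big).
$$

A finite mean forces the left side to be at most $1/r$ for large $r$. This proves the lower bound on $q(r)$.

For the construction, let $R_\ell=\exp((\ell/A)^{1/(1-\beta)})$, where $A>0$. Assign seed $\ell$ to the runs with $R_{\ell-1}\le r<R_\ell$. Then $q(r)\le A(\log r)^{1-\beta}+1$. At least

$$
(1-2^{\beta-1})A(\log r)^{1-\beta}-1
$$

labels satisfy $\sqrt r\le R_\ell\le r$. Since $R_\ell/R_{\ell-1}\to\infty$, each of them serves at least $\sqrt r/2$ of the first $r$ runs when $r$ is large. Theorem 1 and (4) now give $P(N>r)\le r^{-bA}$ for large $r$, with $b$ independent of $A$. Choose $A>1/b$. ∎

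The threshold does not depend on the noise being unbounded. It also appears when the seed is a sequence of indices into a finite data set.

**Theorem 4.** Under Assumption 4, suppose that some finite composition of forward gradient flows of the $F_i$ maps $X^*$ into $\bigcup_{y\ne x^*}\mathcal A_y$. Then, with one seed,

$$
-\log P(N_{x^*}>r)=\Theta((\log r)^\beta).
$$

Parts 1 and 3 of Theorem 3 also hold for this $x^*$.

*Proof.* Theorem 1 bounds the probability from above. For the lower bound, prescribe the indices after step $k$ so that SGD is Euler's scheme for the given composition, with each flow time matched to within $\gamma_k$. This fixes $O(1/\gamma_k)$ indices, ending at some step $j$, and has probability at least $e^{-C/\gamma_k}$.

Euler's scheme converges uniformly. For large $k$, the prescribed steps therefore map a fixed neighborhood of $X^*$ into a fixed compact subset of $\bigcup_{y\ne x^*}\mathcal A_y$. Independently of these steps, $W_j\le\delta$ and $W_i\to0$ with probability tending to one.

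By Lemma 3, (6) holds on an event that is independent of $\mathbf F_k$ and has probability at least $\frac12e^{-C/\gamma_k}$. Lemma 6.2, (1), and (3) give the lower bound. Parts 1 and 3 of Theorem 3 use only this bound and Theorem 1. ∎

Finally, we justify the two reasons for sharing a seed that were given in the introduction.

**Proposition 1.** Under Assumption 3, the following hold.

1. From every starting point, SGD converges to each local minimum with positive probability. Thus the domains of [9, Definition 1] are empty if $|X^*|\ge2$.
2. Almost surely, two runs that share a seed and converge to the same minimum are within $2\omega$ after $O((\log(1/\omega))^{1/(1-\alpha)})$ steps, as $\omega\to0$.
3. Suppose that two runs use independent seeds and start more than $2\omega$ apart. The probability that their first $k$ iterates come within $2\omega$ of each other is at most $Ck^{2+\alpha d}\omega^d$.

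*Proof.* Take $\mathcal B$ and $\delta$ as in the proof of Theorem 1. For large $k$, the events $\{\mathbf X_k^a\in\mathcal B\}$ and $\{W_k\le\delta\}$ are independent and have positive probability. Lemmas 1 and 3 give part 1.

In part 2 the noise cancels in the difference of the runs. Near $x^*$, step $k$ therefore multiplies their distance by at most $1-b\gamma_k$ once $k$ is large. Now use (1). Part 3 follows from (2) and a union bound over pairs of iterates. ∎

## 6 Examples

### 6.1 An exact critical batch size

On the circle, let

$$
f(x)=-\tfrac12(\cos x+\kappa)^2,\qquad 0<\kappa<1.
$$

The minima are $0$ and $\pi$, with depths $(1+\kappa)^2/2$ and $(1-\kappa)^2/2$. At both maxima $f''=-(1-\kappa^2)$, so $\lambda=\Lambda=1-\kappa^2$. Lemma 7 gives $J(\pi)=\Delta(\pi)$. The two constants in (5) thus coincide at $x^*=\pi$, for every $\alpha$. The tail of $N_0$ is lighter than that of $N_\pi$.

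For $\alpha=1/2$ and one seed, we obtain

$$
P(N>r)=r^{-n/n^*+o(1)},\qquad n^*=2\sigma^2c^2\,\frac{1+\kappa}{1-\kappa}.
$$

The expected number of runs is finite for $n>n^*$ and infinite for $n<n^*$. Jaiswal and Larson [9, Section 4] expect greater sampling effort to help in identifying all minima. For shared-seed SGD, this example shows that the benefit can be a sharp transition.

At $\kappa=0$ the function is symmetric, and $\mathbb E N=3$. When $\alpha<1/2$, every $\kappa\in(0,1)$, however small, gives $\mathbb E N=\infty$.

For an instance of Theorem 4, write $f$ as the average of $F_\pm=f\pm A\cos(x-\pi/4)$, with $A$ large and $c$ small. The flow of $F_-$ carries both minima to a point near $\pi/4$, which lies in $\mathcal A_0$. The theorem therefore applies to $x^*=\pi$.

### 6.2 Box constraints

Let $f$ be $C^2$ on $[-1,1]^d$, and suppose that its restriction to each face, including the box itself, has finitely many stationary points. Let $G$ be unbiased, uniformly bounded, and uniformly Lipschitz.

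Substitute $x_i=\cos\theta_i$. This map from the torus onto the box is continuous and open. Hence $\theta$ is a local minimum of $f(\cos\theta)$ exactly when $\cos\theta$ is a constrained local minimum of $f$. The new objective and the estimate $-\operatorname{diag}(\sin\theta)G(\cos\theta,\xi)$ satisfy Assumptions 1 and 2.2. By Theorem 1, one seed identifies all constrained minima, including those on the boundary.

Projection does not have this property. With Gaussian noise, the first projected step maps the whole box to one corner with positive probability. All runs with that seed then coincide and find at most one minimum.

## 7 Conclusion

Conditioning on the seed gives SGD the disjoint domains of positive volume on which multistart methods rely. One seed identifies every minimum almost surely. Whether it does so in a finite expected number of runs is governed by the threshold $\alpha=1/2$. Below that threshold, we have determined the order of the number of seeds required.

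The number $N$ is not observable, and our results do not provide a stopping rule. Nor do they establish the separation of trajectories assumed in [9]. The two constants in (5) agree in the example of Section 6.1, but we have not shown that the limit exists for every objective.

## Appendix A. Proofs

### Proof of Lemma 1

Each sum in the definition of $W_k$ is $2L$-Lipschitz in $x$. Fix a finite $\delta/(6L)$-net of $\mathcal D$. Once $\gamma_{k+1}\le\delta/3$, the event $W_k>\delta$ forces one of these sums to exceed $\delta/3$ at a net point.

Under Assumption 2.1, the martingale $\sum_l\gamma_l\zeta_l(x)$ is bounded in $L^2$. It converges almost surely at every net point, so $\lim W_k\le\delta$.

Under Assumption 2.2, a window starting at $i$ has $\sum_l\gamma_l^2\le\gamma_{i+1}$. Apply the exponential maximal inequality to each coordinate, sign, and net point. A union bound gives

$$
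P(W_k>\delta)\le C\sum_{i\ge k}e^{-b/\gamma_{i+1}}\le Ce^{-b'k^\alpha}
$$

for some $b'>0$. Since $W_k$ is monotone and $\delta$ is arbitrary, $W_k\to0$ almost surely in both cases. ∎

### Proof of Lemma 2

Put $h=\sqrt\delta$, with $h\le\min\{1/2,1/(4L)\}$. Cut the index range into at most $T/h+1$ blocks, each of duration at most $2h$. Let $p$ start a block, and let $R$ be the maximum of $\|x_j-x_p\|$ in that block. Replacing $G(x_{i-1},\xi_i)$ by $G(x_p,\xi_i)$ gives

$$
\Big\|x_j-x_p+(t_j-t_p)\nabla f(x_p)-\int_{t_p-t_k}^{t_j-t_k}u\Big\|\le\delta+2hLR.
$$

It follows that $R=O(h)$, and then that the right side is $O(h^2)$. The controlled solution through $x_p$ satisfies the same $O(h^2)$ estimate. Each block thus adds an error $O(h^2)$, which the flow amplifies by at most $e^{LT}$. The total error is $O(h)$, uniformly in $k$ and $x_k$. ∎

### Proof of Lemma 3

Enlarge $\mathcal K$ within the basin so that it contains a ball $\mathcal B(x^*;\rho)$. For $\epsilon\le\rho$, choose $T\ge1$ such that $\phi_t(\mathcal K)\subset\mathcal B(x^*;\epsilon/2)$ for all $t\ge T$. Take $\delta(\epsilon)\le1$ from Lemma 2, with $u=0$, horizon $2T+1$, and accuracy $\epsilon/2$.

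Suppose that $x_p\in\mathcal K$ and $W_p\le\delta(\epsilon)$. Then $x_j\in\mathcal B(x^*;\epsilon)\subset\mathcal K$ whenever $T\le t_j-t_p\le2T+1$. Restart the argument at the first such $j$. By induction, the run stays in this ball for all $t_j\ge t_p+T$.

Set $\delta=\delta(\rho)$. Apply the preceding statement first with $\epsilon=\rho$ and $p=k$. Then apply it with arbitrary $\epsilon$ and sufficiently large $p$. ∎

### An exponential inequality

The next two proofs use the following consequence of Assumption 3. Fix $0<\theta<2/s^2$, and put $\vartheta=1-\theta s^2/2$. For a run $(x_j)_{j\ge p}$ with $x_p$ measurable with respect to $\mathbf F_p$, let

$$
S_{p,j}=\sum_{i=p+1}^j\gamma_i\|\nabla f(x_{i-1})\|^2.
$$

For large $p$ and all $T,z>0$,

$$
P\Big(\max_{0\le t_j-t_p\le T}\big[f(x_j)-f(x_p)+\vartheta S_{p,j}\big]\ge z\ \Big|\ \mathbf F_p\Big)\le e^{CT-\theta z/\gamma_p}. \tag{7}
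$$

To prove this, put $g=\nabla f(x_{j-1})$, $v=\theta\gamma_j/\gamma_p\le\theta$, and $w=vL\gamma_j$. Taylor's theorem gives

$$
\frac{\theta}{\gamma_p}\big[f(x_j)-f(x_{j-1})\big]\le-v\|g\|^2-v\langle g,\xi_j\rangle+w(\|g\|^2+\|\xi_j\|^2).
$$

For fixed $g$,

$$
\mathbb E\,e^{-v\langle g,\xi_j\rangle+w\|\xi_j\|^2}
=(1-2ws^2)^{-d/2}\exp\frac{v^2s^2\|g\|^2}{2(1-2ws^2)}.
$$

Since $g$ is bounded, the conditional exponential moment of the scaled increment is at most $\exp(-v\vartheta\|g\|^2+C\gamma_j)$. Therefore

$$
\exp\Big(\frac\theta{\gamma_p}\big[f(x_j)-f(x_p)+\vartheta S_{p,j}\big]-C(t_j-t_p)\Big)
$$

is a nonnegative supermartingale. Its maximal inequality gives (7).

### Proof of Lemma 4

Normalize $f(x^*)=0$, so that $f\ge0$ on $\mathcal A_{x^*}$. Choose $h'\in(h,\Delta(x^*))$, $\epsilon>0$, and $\theta\in(0,2/s^2)$ with $\theta(h'-\epsilon)>2h/s^2$. Write $\mathcal K_z=\{x\in\mathcal A_{x^*}:f(x)\le z\}$.

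The set $\mathcal K_{h'}$ is compact, because $f>h'$ on the boundary of the basin. Choose $\eta>0$ smaller than its distance from $\{f\le h'\}\setminus\mathcal A_{x^*}$. On $\mathcal K_{h'}\setminus\mathcal K_\epsilon$ we have $\|\nabla f\|\ge g_0$ for some $g_0>0$. Set $T=2+h'/(\vartheta g_0^2)$.

Start a run in $\mathcal K_\epsilon$ at time $k$. Call $p\ge k$ *bad* if either of the following occurs:

- step $p+1$ has length at least $\eta$;
- $x_p\in\mathcal K_\epsilon$, and the event in (7) holds with $z=h'-\epsilon$.

For large $k$, the probability that some index is bad is at most

$$
C\sum_{p\ge k}\big(e^{-b/\gamma_p^2}+e^{-\theta(h'-\epsilon)/\gamma_p}\big)\le e^{-2h/(s^2\gamma_k)}.
$$

Suppose that no index is bad and that $x_p\in\mathcal K_\epsilon$. Throughout the next window of duration $T$, we have $f(x_j)+\vartheta S_{p,j}<h'$. Since the steps are shorter than $\eta$, the run stays in $\mathcal K_{h'}$. Hence $\vartheta S_{p,j}<h'$.

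The run must return to $\mathcal K_\epsilon$ within this window. Otherwise, at the end of the window, $\vartheta S_{p,j}\ge\vartheta g_0^2(T-2)=h'$. Thus the run visits $\mathcal K_\epsilon$ infinitely often. By Lemmas 1 and 3, it converges to $x^*$ outside a null event. Take $\rho$ with $\mathcal B(x^*;\rho)\subset\mathcal K_\epsilon$. ∎

### Proof of Lemma 5

Fix a small $\epsilon'>0$. At every stationary point, $-\operatorname{tr}\nabla^2f\le\Lambda$. By compactness, there is $C_1>0$ such that

$$
-\operatorname{tr}\nabla^2f\le\Lambda+\epsilon'+C_1\|\nabla f\|^2\quad\text{on }\mathcal D.
$$

Let $p$ be the first index with $t_p\ge\epsilon't_k$. Every step $i$ contributes at most $dL\gamma_i$ to $\log D_k$. When $\gamma_iL<1$, it contributes at most $-\gamma_i\operatorname{tr}\nabla^2f(\mathbf X^a_{i-1})$, because $\log(1-x)\le-x$. For large $k$,

$$
\log D_k(a)\le dLt_p+(\Lambda+\epsilon')t_k+C_1S_{p,k}.
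$$

If $\epsilon'$ is small enough, $D_k(a)>e^{(\Lambda+\epsilon)t_k}$ therefore forces $C_1S_{p,k}>\epsilon't_k$.

Apply (7) with $\theta=1/s^2$, $T=t_k$, and $z=\vartheta\epsilon't_k/C_1-(\max f-\min f)$. Since $1/\gamma_p\ge bt_k^\beta$, this event has probability at most $\exp(Ct_k-bt_k^{1+\beta})$, uniformly in $a$. Multiply by the deterministic bound $D_k\le e^{dLt_k}$ and integrate over $a$. ∎

### Proof of Lemma 6

Decreasing $\rho$ enlarges $\mathcal U_k$, so we may take $\rho<1$ as small as needed. In particular, the balls of radius $\rho$ around the $M$ stationary points are disjoint.

*Step 1: A lagging run spends nearly all its time in at most $M$ sojourns near $Y^*$.*

The gradient is bounded away from zero outside the balls of radius $\rho/4$. Hence there is $v>0$ such that $f$ drops by at least $v$ along any flow line that goes from $\mathcal B(y;\rho/4)$ to the outside of $\mathcal B(y;\rho/2)$, where $y$ is stationary.

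Choose $\rho'\le\rho/4$ so that $f$ varies by at most $v/4$ over distances at most $\rho'$. Require also that flow lines from $\mathcal B(y;\rho')$ stay in $\mathcal B(y;\rho/2)$ when $y\in X^*$.

Since $f$ is bounded, there is $T$ such that every flow line spends less than $T-2$ time outside the balls of radius $\rho'/3$. Take $\delta\le1$ from Lemma 2, with $u=0$, horizon $T$, and accuracy $\rho'/3$. Decrease it so that $\delta\max\|\nabla f\|\le\rho'/3$.

Assume $W_p\le\delta$. Call an index $i\ge p$ a *visit to $y$* if $\mathbf X_i^a\in\mathcal B(y;\rho')$. The flow from any iterate meets a ball of radius $\rho'/3$ at some time in $[1,T-1]$. Thus every index $i\ge p$ is followed by a visit within duration $T$.

Consider successive visits $i<j$, to $y$ and $y'$. Call them a *transition* if the run leaves $\mathcal B(y;\rho)$ during $(i,j]$. This necessarily happens if $y'\ne y$. During a transition, the flow from $\mathbf X_i^a$ leaves $\mathcal B(y;\rho/2)$. Therefore $y\in Y^*$, and

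$$
f(y')\le f(\phi_{t_j-t_i}(\mathbf X_i^a))+\frac v2\le f(\mathbf X_i^a)-\frac v2\le f(y)-\frac v4.
$$

There are consequently at most $M-1$ transitions. After a visit to a minimum, the run never leaves its ball of radius $\rho$.

It follows that, if $a\in\mathcal U_k$, then $[p,k]$ contains at most $M$ disjoint intervals, each spent in one ball $\mathcal B(y;\rho)$ with $y\in Y^*$. We call these intervals *sojourns*. They leave at most $M+1$ gaps, each of duration at most $T$.

*Step 2: Expansion near $Y^*$.*

Fix $\epsilon\in(0,\lambda)$ and $y\in Y^*$. Let $H=\nabla^2f(y)$ have least eigenvalue $-\mu\le-\lambda$, with eigenvector $e$. We claim that there is $\epsilon_1>0$ with the following property. If

$$
z_l=(I-h_lH_l)z_{l-1},\qquad 0<h_l\le\epsilon_1,\qquad\|H_l-H\|\le\epsilon_1,
$$

and $z_0$ is parallel to $e$, then

$$
\|z_l\|\ge e^{(\lambda-\epsilon/2)(h_1+\dots+h_l)}\|z_0\|. \tag{8}
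$$

Write $z=z'+z''$, where $z'$ is the orthogonal projection onto the eigenspace of $-\mu$. Put $Q(z)=\|z'\|^2-\|z''\|^2$. Choose $g>0$ so that all other eigenvalues are at least $-\mu+g$. Then

$$
Q((I-h_lH_l)z)\ge Q(z)+2h_l\big(\mu Q(z)+g\|z''\|^2\big)-C\epsilon_1h_l\|z\|^2.
$$

Since $\|z\|^2=Q(z)+2\|z''\|^2$, the right side is at least $(1+(2\mu-C\epsilon_1)h_l)Q(z)$ when $C\epsilon_1\le g$. Also $Q(z_0)=\|z_0\|^2$ and $Q(z_l)\le\|z_l\|^2$. Iteration proves (8) for small $\epsilon_1$.

*Step 3: Gaussian noise.*

Fix the noise, and consider two runs that stay in $\mathcal B(y;\rho)$ during $[i,j]$, with $i$ large. Their difference evolves as in Step 2. The $h_l$ are the step sizes, and $H_l$ is the mean Hessian on the segment between the runs.

By (8), the positions at time $i$ that lead to such a sojourn meet each line parallel to $e$ in a set of diameter at most $2\rho e^{-(\lambda-\epsilon/2)(t_j-t_i)}$. By Fubini's theorem, these positions have measure at most

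$$
Ce^{-(\lambda-\epsilon/2)(t_j-t_i)}. \tag{9}
$$

This holds for every value of $\xi_{i+1},\dots,\xi_j$. By (2), for $j\le k$, the conditional probability of the sojourn given $\mathbf F_{i-1}$ is at most $C\gamma_k^{-d}$ times (9). These bounds multiply over disjoint deterministic intervals.

There are at most $Ck^{2M}$ choices of intervals and centers in Step 1. For fixed large $p$, we conclude that

$$
\mathbb E\big[m(\mathcal U_k)\mathbf 1\{W_p\le\delta\}\big]\le C_p\,k^{M(2+\alpha d)}e^{-(\lambda-\epsilon/2)t_k}.
$$

Since $\log k=o(t_k)$, Markov's inequality gives

$$
\limsup_kP\big(m(\mathcal U_k)>e^{-(\lambda-\epsilon)t_k}\big)\le P(W_p>\delta).
$$

Let $p\to\infty$ to obtain part 1.

*Step 4: Finite sums.*

Take $\epsilon=\lambda/2$. The proof of Lemma 1 also applies to the bounded centered matrices $\nabla^2F_{\xi_l}(y)-H$. Their weighted sums over windows of duration at most one therefore tend to zero almost surely.

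Split a sojourn into blocks of duration $h'\in[h,2h]$, discarding a final incomplete block. Over one block, the difference of two runs in $\mathcal B(y;\rho)$ is multiplied by a matrix

$$
I-\sum_l\gamma_l\nabla^2F_{\xi_l}(y)+E,\qquad \|E\|\le Ch\,(h+\chi(\rho)),
$$

where $\chi$ is a common modulus of continuity of the Hessians. Choose $h$ and $\rho$ small. Almost surely, on all sufficiently late blocks this matrix has the form $I-h'H'$, with $h'\le\epsilon_1$ and $\|H'-H\|\le\epsilon_1$. Step 2 did not require $H'$ to be symmetric. Thus (9) again holds for all sufficiently large $i$.

Because $cL<1$, each $\Psi_l$ is a diffeomorphism with Jacobian at least $e^{-C_0\gamma_l}$, for a constant $C_0>0$. The starting points whose runs remain in $\mathcal B(y;\rho)$ during $[i,j]$ therefore have measure at most

$$
C\exp\big(C_0t_i-\tfrac\lambda2(t_j-t_i)\big).
$$

Put $R=2+2C_0/\lambda$, and consider the time ranges $[R^{-l}t_k,R^{1-l}t_k]$ for $1\le l\le2M+3$. For large $k$, each gap from Step 1 meets at most two of these ranges. Every run from $\mathcal U_k$ therefore spends one entire range in a sojourn. Summing over ranges and centers gives, almost surely for all large $k$,

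$$
m(\mathcal U_k)\le C\exp\big(-\tfrac\lambda2R^{-2M-3}t_k\big).
$$

This proves part 2. ∎

### Proof of Lemma 7

*Part 1.* The basin is a nonempty proper open subset of the connected space $\mathcal D$, so its boundary is nonempty. Take a small closed ball around $x^*$ inside the basin. Every flow line that approaches $x^*$ from outside this ball crosses its sphere. By continuity, $f$ on $\partial\mathcal A_{x^*}$ is at least the minimum of $f$ on that sphere. Hence $\Delta(x^*)>0$.

Along a controlled path,

$$
\frac d{dt}f=-\|\nabla f\|^2+\langle\nabla f,u\rangle\le\tfrac14\|u\|^2. \tag{10}
$$

A control with energy below $\Delta(y)$ therefore cannot move a minimum $y$ out of its basin. In particular, $J(x^*)\ge\Delta(x^*)$.

*Part 2.* Let $\mathcal P$ be the group of periods. It contains $2\pi\mathbb Z^d$ and is discrete by Assumption 1. Let $\mathcal S$ be the semigroup of maps of $\mathbb R^d$ generated by all translations and the maps $\phi_t$, $t\ge0$. It acts on the compact space $\mathbb R^d/\mathcal P$.

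We first show that any two points can be brought arbitrarily close in this space. Given $x,x'$, let $z$ be an element of least norm in the closure of

$$
\{S(x')-S(x):S\in\mathcal S\}.
$$

For every $w$ and $t\ge0$, this closure also contains $\phi_t(w+z)-\phi_t(w)$, because we may translate $S(x)$ to $w$ and then apply $\phi_t$. Differentiating the squared norm at $t=0$ gives

$$
\langle z,\nabla f(w+z)-\nabla f(w)\rangle\le0\quad\text{for all }w.
$$

The left side has mean zero on $\mathcal D$, so it vanishes identically. Thus $f(w+z)-f(w)$ is constant along lines parallel to $z$. For every integer $l\ge1$,

$$
f(w+lz)-f(w)=l\,[f(w+z)-f(w)].
$$

Since $f$ is bounded, $z\in\mathcal P$, as required.

Now list all minima as a tuple in $(\mathbb R^d/\mathcal P)^{|X^*|}$. The closure of its orbit under $\mathcal S$ is compact and invariant. Choose a tuple in this closure with the fewest distinct entries. If two entries differed, we could bring them together and pass to a convergent subsequence, obtaining fewer distinct entries. The chosen tuple is therefore constant.

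Since $f$ is not symmetric, it has a minimum $y\notin x^*+\mathcal P$. Translating the constant tuple to $y$ shows that some $S\in\mathcal S$ maps all minima into the open set $\bigcup_{z\in\mathcal P}\mathcal A_{y+z}$. None of these basins belongs to $x^*$.

Finally, translation by $w$ is the uniform limit, as $h\downarrow0$, of the controlled flows with $u=w/h$ over time $h$. Hence controlled flows approximate $S$ uniformly, and some control vacates $x^*$.

*Part 3.* Let $z$ be the boundary minimizer in the hypothesis. Choose $z'\in\mathcal A_{x^*}$ and a point $z''$ in another basin, both close to $z$. For large $T$, steer $x^*$ along three pieces:

1. a segment from $x^*$ to $\phi_T(z')$, at unit speed;
2. the reversed flow line to $z'$, using $u=2\nabla f$ along that line;
3. a segment from $z'$ to $z''$, at unit speed.

The two segments have arbitrarily small energy. The middle piece has energy

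$$
\int_0^T\|\nabla f(\phi_t(z'))\|^2\,dt=f(z')-f(\phi_T(z')).
$$

The total energy can therefore be made arbitrarily close to $\Delta(x^*)$, and in particular smaller than every other depth. By (10), the same control leaves every other minimum in its own basin. It thus vacates $x^*$, and $J(x^*)=\Delta(x^*)$. ∎
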